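# Tie-breaking in a primal reformulation for bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Helou, Santos and Simões replace a convex lower-level problem by the stationarity equation of a penalty function with parameter $\tau$. They prove convergence when the follower's response is unique and a constraint qualification holds. We ask what this equation computes when the follower has several optimal responses, keeping their assumptions of smoothness, convexity, compactness and upper semicontinuity. If the lower-level functions are real analytic in the follower's variable and the subproblems are solved globally, every limit point of their algorithm is an optimistic solution, without uniqueness or any constraint qualification. For $C^\infty$ functions the limit can be the pessimistic response. At a fixed decision of the leader, given multipliers and a second-order condition, ties are broken by an explicit curvature function. Allowing a residual $\eta$ in the equation recovers the bilevel feasible set of every problem with lower-level multipliers if and only if $\tau^4\ll\eta\ll\tau^2$. Without multipliers, no algorithm with a local oracle, even a randomized one, converges to the optimistic value on all $C^\infty$ instances.

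**Keywords** Bilevel optimization · Exterior penalty · Optimistic solution · Faithful convexity

**Mathematics Subject Classification** 90C30 · 90C25 · 90C31 · 65K05

## 1 Introduction

In a bilevel optimization problem, a leader chooses $x\in\mathbb R^n$ and a follower answers with a solution $y\in\mathbb R^m$ of a problem that depends on $x$. When several answers are optimal, the model must say which one is given. The *optimistic* model takes the best one for the leader, and the *pessimistic* model takes the worst. Ties are common at the solutions that matter. In toll setting, for instance, the leader raises the tolls until the users become indifferent between routes [10].

Helou, Santos and Simões [8] proposed a one-level approximation that has no dual variables and no value function. The follower is replaced by an equation $\nabla_y\Theta_{\tau,\rho}(x,y)=0$, and their algorithm, NoBOA, drives $\tau$ to zero. Their convergence theorem requires a unique response and the Mangasarian–Fromovitz constraint qualification (MFCQ). Yet they report good results on toll-setting problems, which violate the first hypothesis, and on examples from [5] that violate the second. This suggests a question: *when the follower is indifferent, whose side does the equation take?*

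We give four results, all under the remaining assumptions of [8], which are recalled in Sect. 2.

First, the equation takes the leader's side whenever the lower-level functions are *faithfully convex* in $y$. This class contains all convex real analytic functions. For such data, NoBOA with globally solved subproblems solves the optimistic problem without modification, even if no multiplier exists (Theorem 1).

Second, this fails for $C^\infty$ data, already with box constraints. At a fixed $x$, given multipliers and a second-order condition, the equation has its own preference among the optimal responses. We compute this preference and show that it acts with strength of order $\tau^4$ (Theorem 2).

Third, a residual overrides the preference. The constraint $\|\nabla_y\Theta_{\tau,\rho}\|\le\eta$ gives the correct limit for all problems with lower-level multipliers exactly when $\eta/\tau^4\to\infty$ and $\eta/\tau^2\to0$ (Theorem 3).

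Fourth, the remaining case, with smooth data and neither uniqueness nor multipliers, cannot be handled in general by any algorithm that accesses the data locally (Theorem 4). This holds already for two linear objectives and one convex constraint in $\mathbb R^3$.

Penalizing a follower with a unique response is classical [9]. Without uniqueness, the usual remedy is to accept $\varepsilon$-optimal responses, remove the penalty, and only then let $\varepsilon$ vanish; see [11] and the survey [4]. Recent schemes need a single limit. Lu and Mei [12] use a minimax penalty under a Slater condition. Royset [18] treats much more general data through a lifted formulation, under calmness of the lower level. Both retain an inner optimization or a semi-infinite constraint. The KKT reformulation is explicit, but it can miss the global solution when Slater's condition fails [5]. Theorem 1 uses only $m$ explicit equations and needs no calmness.

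On the negative side, Zhang, Chen, Xu and Zhang [20] show that zero-respecting first-order methods have no finite complexity bound for simple convex bilevel problems. Their hard instance depends on the number of iterations, and asymptotic convergence remains possible when one can project onto the feasible set [19]. Theorem 4 excludes asymptotic convergence itself, for every local algorithm.

Several ingredients are borrowed. Faithful convexity is due to Rockafellar [16]. Penalty and barrier trajectories are known to select particular solutions [2], and the contrast between analytic and smooth data is familiar for central paths [6,13]. Those works ask whether a trajectory has a limit, whereas we need every solution to be a limit. Identifying a selection through a rescaled epi-limit follows Attouch [1], and the last step of Theorem 4 is a diagonal argument in the manner of Gold [7].

**ROADMAP** Section 2 fixes the assumptions and recalls the algorithm. Section 3 contains the convergence analysis. Section 4 gives the counterexamples and the impossibility theorem, and Sect. 5 concludes.

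**NOTATION** The Euclidean norm is $\|\cdot\|$, and $\mathcal B(s,\delta)$ is a closed ball. We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, componentwise for vectors. The relative interior is denoted by $\operatorname{ri}$ and the convex subdifferential by $\partial$. By convention, $\operatorname{dist}(0,\emptyset)=\infty$.

## 2 Preliminaries

We consider the optimistic problem

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad (x,y)\in\mathcal G:=\{(x,y):x\in X,\ y\in\mathcal R(x)\},\tag{P-bilevel}$$

where $X=\{x:C(x)\le0\}$ and

$$\mathcal R(x)=\arg\min_{y\in\Omega(x)}f(x,y),\qquad \Omega(x)=\{y:c(x,y)\le0\}.$$

The follower's optimal value is $v(x)$. An equality constraint that is affine in $y$ is written as two inequalities, which does not alter the penalty below. The following assumptions, all contained in those of [8], hold throughout.

**(A1)** $F$ and $C$ are continuous. The functions $f,c_1,\dots,c_q$ are of class $C^2$, and they are convex in $y$ for every $x\in X$.

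**(A2)** $\Omega(x)\ne\emptyset$ for every $x\in X$, and $\mathcal S=\{(x,y):x\in X,\ y\in\Omega(x)\}$ is nonempty and compact.

**(A3)** $\mathcal R$ is upper semicontinuous on $X$.

Given (A1) and (A2), assumption (A3) says that $\mathcal G$ is closed, or equivalently that $v$ is continuous on $X$. It holds, for example, if $\Omega$ does not depend on $x$.

For $\tau>0$ and $\rho\in\mathbb R$, the function of [8] is

$$\Theta_{\tau,\rho}=w^2(f-\rho)+P,\qquad P=\|c_+\|^2,\qquad w=(1-P/\tau^2)_+ .$$

Its gradient is

$$\nabla_y\Theta_{\tau,\rho}=w^2\nabla_yf+\sigma\nabla_yP,\qquad \sigma=1+2w(\rho-f)/\tau^2.\tag{1}$$

It is related to the quadratic penalty $Q_\varepsilon=f+P/(2\varepsilon)$, $\varepsilon>0$, by the implication

$$w^2=2\varepsilon\sigma\quad\Longrightarrow\quad\nabla_y\Theta_{\tau,\rho}=w^2\nabla_yQ_\varepsilon.\tag{2}$$

For $\eta\ge0$, we define

$$\mathcal G(\tau,\rho,\eta)=\{(x,y):x\in X,\ \|\nabla_y\Theta_{\tau,\rho}(x,y)\|\le\eta\}.$$

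Along a sequence, $w_k$ and $\sigma_k$ denote the values of $w$ and $\sigma$ at the $k$-th point and parameters.

---

**Algorithm 1:** NoBOA [8], without its stopping test

**Step 0.** Choose $\rho_1\ge0$, $\tau_1>0$, $M>0$ and $\theta\in(0,1)$. Set $k=1$.

**Step 1.** Let $(x^k,y^k)$ be a global minimizer of $F$ over $\mathcal G(\tau_k,\rho_k,0)$.

**Step 2.** Set $\tau_{k+1}^2=[1-(1-\theta)^2w_k]\,\tau_k^2$.

**Step 3.** If $f(x^k,y^k)\le\rho_k-M$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\rho_k+2(M+[f(x^k,y^k)-\rho_k]_+)$. Increase $k$ and return to Step 1.

---

We use two facts from [8, Lemmas 1 and 5], whose proofs need neither uniqueness nor MFCQ: the sets $\mathcal S_\alpha=\{(x,y):x\in X,\ P(x,y)\le\alpha\}$ are compact, and Step 1 has a solution. Put

$$D=1+\operatorname{diam}\mathcal S_1,\qquad \Delta(\tau)=\max\{v(x)-f(x,y):(x,y)\in\mathcal S_{\tau^2}\}.$$

By compactness and the continuity of $v$, we have $\Delta(\tau)\downarrow0$ as $\tau\downarrow0$.

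Convergence $\mathcal G_k\to\mathcal G$ of closed sets is meant in the Hausdorff distance. Since $\mathcal G$ is compact, it amounts to two properties:

- *outer:* every sequence $p^k\in\mathcal G_k$ is bounded and has its limit points in $\mathcal G$;
- *inner:* every point of a dense subset of $\mathcal G$ is the limit of such a sequence.

This convergence has the usual consequences. Global minimizers of $F$ over $\mathcal G_k$ accumulate at global solutions of (P-bilevel). Local minimizers with a common radius of optimality, as in [8, Theorem 3], accumulate at local solutions. Every strict local solution is a limit of local minimizers.

When $x\in X$ is fixed, we omit it from the notation. We then write $R=\mathcal R(x)$, let $L$ be the subspace parallel to the affine hull of $R$, and let $I$ be the set of indices $i$ with $c_i\equiv0$ on $R$. A convex function that attains its maximum over $R$ in $\operatorname{ri}R$ is constant on $R$. Hence $I$ is exactly the active set at every point of $\operatorname{ri}R$.

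## 3 The reformulation without uniqueness

### 3.1 Feasibility of the limit points

Let $x\in X$ and $s\in\mathcal R(x)$. At any point $(x,y)$ with $\sigma\ge0$, formula (1) and the gradient inequalities for $f$ and $P$ give

$$w^2(f-v)+\sigma P\le\nabla_y\Theta_{\tau,\rho}^T(y-s).\tag{3}$$

This inequality takes the place of the constraint qualification.

**Lemma 1** *Let $\tau_k\to0$, $x^k\in X$, $\rho\in\mathbb R$ and $M>0$. Suppose that, for large $k$, $f(x^k,y^k)\le\rho-M$ whenever $w_k>0$. Put $r_k=\|\nabla_y\Theta_{\tau_k,\rho}(x^k,y^k)\|$, and assume that either*

*i) $r_k=o(\tau_k^2)$, or*

*ii) $r_k\le\eta_kw_k^2$ with $\eta_k\to0$.*

*Then $\{(x^k,y^k)\}$ is bounded, its limit points belong to $\mathcal G$, and $w_k\to1$.*

**Proof** Take $k$ large and $s\in\mathcal R(x^k)$. If $w_k=0$, the segment $[s,y^k]$ contains a point $y'$ with $P(x^k,y')=\tau_k^2$. Convexity of $P$ along the segment gives

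$$r_k=\|\nabla_yP(x^k,y^k)\|\ge\tau_k^2/\|y'-s\|\ge\tau_k^2/D,$$

which contradicts both i) and ii). Hence $w_k>0$, so $(x^k,y^k)\in\mathcal S_{\tau_k^2}$ and $P=\tau_k^2(1-w_k)$. Now (3) yields

$$w_k^2(f-v)+(1-w_k)(\tau_k^2+2Mw_k)\le Dr_k,\tag{4}$$

where $f-v\ge-\Delta(\tau_k)$.

Assume i). If $w_k\le1/2$ and $\Delta(\tau_k)\le2M$, the left-hand side of (4) is at least $\tau_k^2/2$. This is impossible for large $k$. Thus $w_k>1/2$ eventually, and ii) holds with $\eta_k=4r_k$.

Under ii), dividing (4) by $w_k^2$ gives

$$(f-v)+2M(1-w_k)/w_k\le D\eta_k.$$

Therefore $w_k\to1$ and $f-v\to0$. Since $P\to0$ and $v$ is continuous, all limit points lie in $\mathcal G$. $\square$

If $\rho>\max_{\mathcal S}f$, then $f\le\rho-M$ on $\mathcal S_{\tau^2}$ for some $M>0$ and all small $\tau$. In that case the first hypothesis of Lemma 1 is automatic. For the algorithm, it is supplied by the next lemma.

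**Lemma 2** *In Algorithm 1, $\tau_k\to0$. Moreover, for all large $k$, $\rho_k$ is constant and $f(x^k,y^k)\le\rho_k-M$.*

**Proof** If $w_k=0$, then $\sigma_k=1$, and (3) gives $\tau_k^2\le P\le0$. So $w_k>0$, and all iterates lie in $\mathcal S_{\tau_1^2}$, where $f$ is bounded. Each increase of $\rho_k$ is at least $2M$, so only finitely many increases occur. After the last one, (3) gives $2Mw_k(1-w_k)\le w_k^2\Delta(\tau_1)$. Thus $w_k\ge2M/(2M+\Delta(\tau_1))$, and $\tau_k$ decreases geometrically. $\square$

### 3.2 Faithfully convex data

We next ask which optimal responses are limits of stationary points.

**Definition 1** (Rockafellar [16]) A convex function $h:\mathbb R^m\to\mathbb R$ is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line containing that segment.

Convex real analytic functions have this property. So do the functions $g(Ay)+b^Ty$ with $g$ strictly convex.

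**Proposition 1** *Fix $x\in X$. Suppose that $R$ is a singleton, or that $f,c_1,\dots,c_q$ are faithfully convex in $y$. Then, for every $s\in R$ and $\delta>0$, there is $\bar\tau>0$ such that $\Theta_{\tau,\rho}$ has a stationary point in $\mathcal B(s,\delta)$ for all $\tau\le\bar\tau$ and all $\rho\in\mathbb R$.*

**Proof** By density, we may assume that $s\in\operatorname{ri}R$. We claim that $f$ and $c_i$, $i\in I$, are invariant under translations by $L$. This is trivial if $L=\{0\}$. Otherwise, for $0\ne e\in L$, these functions are constant on a segment through $s$ with direction $e$, and hence on the whole line. A finite convex function that is constant on a line is constant on every parallel line [15, Corollary 8.6.1]. This proves the claim.

If $\nabla f(s)=0$, then $s$ is stationary by (1). Otherwise, decrease $\delta$ so that $\nabla f\ne0$ and $c_i<0$ for $i\notin I$ on $\mathcal B(s,\delta)$. By the claim, $\nabla Q_\varepsilon\in L^\perp$ on this ball. Define

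$$B=\mathcal B(s,\delta)\cap(s+L^\perp),\qquad Y(\varepsilon)=\arg\min_BQ_\varepsilon.$$

On $Y(\varepsilon)$ we have $Q_\varepsilon\le Q_\varepsilon(s)=v$. Hence, as $\varepsilon\to0$, points of $Y(\varepsilon)$ can accumulate only in $R\cap B=\{s\}$. Choose $\varepsilon_0$ such that $Y(\varepsilon)\subset\operatorname{ri}B$ for $\varepsilon\le\varepsilon_0$. For these $\varepsilon$,

$$\nabla Q_\varepsilon(y)\in L\cap L^\perp=\{0\}\qquad\text{for all }y\in Y(\varepsilon).$$

Since $\nabla f\ne0$, this forces $P>0$ on $Y(\varepsilon)$. Let $\bar\tau^2=\min_{Y(\varepsilon_0)}P>0$, and fix $\tau\le\bar\tau$ and $\rho$.

The map $Y$ is upper semicontinuous with nonempty compact convex values, so its graph over $(0,\varepsilon_0]$ is connected. On this graph, consider the continuous function $2\varepsilon\sigma(y)-w(y)^2$. It tends to $-1$ as $\varepsilon\to0$. At $\varepsilon=\varepsilon_0$ it equals $2\varepsilon_0$, because $w=0$ there. It therefore has a zero, which is a stationary point of $\Theta_{\tau,\rho}$ by (2). $\square$

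The uniformity in $\rho$ is needed because Algorithm 1 compares $\rho_k$ with $f$ only at the iterates. We can now state the first main result.

**Theorem 1**

*(a) Suppose that the hypothesis of Proposition 1 holds at $x^*$, for some global solution $(x^*,y^*)$ of* (P-bilevel). *Then, for any initial parameters, the iterates of Algorithm 1 are bounded, and each of their limit points is a global solution of* (P-bilevel).

*(b) Suppose that this hypothesis holds at every $x\in X$. If $\rho>\max_{\mathcal S}f$, $\tau_k\to0$ and $0\le\eta_k=o(\tau_k^2)$, then $\mathcal G(\tau_k,\rho,\eta_k)\to\mathcal G$.*

**Proof** By Lemmas 1 and 2, the iterates are bounded and their limit points lie in $\mathcal G$. Proposition 1 provides $\tilde y^k\to y^*$ with $(x^*,\tilde y^k)\in\mathcal G(\tau_k,\rho_k,0)$ for large $k$. Hence $F(x^k,y^k)\le F(x^*,\tilde y^k)\to F(x^*,y^*)$, which proves (a). In (b), Lemma 1 gives the outer property and Proposition 1 gives the inner one. $\square$

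In particular, MFCQ can be deleted from [8, Theorem 2]. Theorem 1 also covers toll-setting problems with bounded tolls and flows, since their follower solves a linear program over a fixed polytope.

### 3.3 The tie-breaking rule for smooth data

Without faithful convexity, we construct nearly stationary points by a proximal perturbation, in the spirit of [3].

**Lemma 3** *Fix $x\in X$. Let $\tau,\gamma,M>0$ and $a\in\mathbb R^m$ satisfy $v+\frac\gamma2\operatorname{dist}(a,R)^2\le\rho-M$. Then there is $\varepsilon\in(0,\tau^2/(4M))$ such that the minimizer $y$ of $Q_\varepsilon+\frac\gamma2\|\cdot-a\|^2$ satisfies*

$$f(y)\le\rho-M,\qquad w^2=2\varepsilon\sigma>0,\qquad\nabla\Theta_{\tau,\rho}(y)=w^2\gamma(a-y).$$

**Proof** By strong convexity, the minimizer $y(\varepsilon)$ is unique and depends continuously on $\varepsilon>0$. Comparison with the point of $R$ nearest to $a$ gives

$$f(y(\varepsilon))+\tfrac\gamma2\|y(\varepsilon)-a\|^2+P(y(\varepsilon))/(2\varepsilon)\le\rho-M.$$

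Hence $f\le\rho-M$ and $\sigma\ge1+2Mw/\tau^2$ along the path. The sum of the first two terms is bounded below, so $P(y(\varepsilon))=O(\varepsilon)$. Thus the path stays bounded as $\varepsilon\to0$, and $2\varepsilon\sigma-w^2\to-1$. At $\varepsilon=\tau^2/(4M)$, we have $2\varepsilon\sigma\ge2\varepsilon+w>w^2$. The intermediate value theorem and (2) finish the proof. $\square$

Suppose now that the follower's problem at $x$ has KKT multipliers. By convexity, the multiplier set is the same at all points of $R$. Let $\lambda$ be its element of least norm, and define

$$\ell=f+\lambda^Tc-v,\qquad H(s)=\nabla^2\ell(s).$$

The function $\ell$ is nonnegative, and both $\ell$ and $\nabla\ell$ vanish on $R$. The rescaled penalty

$$E_\varepsilon:=\frac{Q_\varepsilon-v+\frac\varepsilon2\|\lambda\|^2}{\varepsilon^2}=\frac{\ell}{\varepsilon^2}+\frac{\lambda^Tc_-}{\varepsilon^2}+\frac{\|c_+-\varepsilon\lambda\|^2}{2\varepsilon^3}\tag{5}$$

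is convex by the first expression and nonnegative by the second. For $s\in\operatorname{ri}R$, let

$$\mathcal D(s)=\{d:(\nabla c_i(s)^Td)_+=\lambda_i\text{ for all }i\in I\},\qquad \psi(s)=\inf_{d\in\mathcal D(s)}\tfrac12d^TH(s)d.\tag{6}$$

Thus $\psi(s)$ is the least curvature of the Lagrangian along a displacement whose first-order constraint violation is $\lambda$.

**Lemma 4** *For $s\in\operatorname{ri}R$, the set $\mathcal D(s)$ is nonempty. For each $d\in\mathcal D(s)$, we have $E_\varepsilon(s+\varepsilon d)\to\frac12d^TH(s)d$ as $\varepsilon\to0$.*

**Proof** We have $\lambda_i=0$ for $i\notin I$. The vector $\lambda_I$ minimizes $\frac12\|\mu\|^2$ subject to $\mu\ge0$ and $\nabla f(s)+\sum_{i\in I}\mu_i\nabla c_i(s)=0$. The optimality conditions of this quadratic program give a vector $d$ with $\lambda_i\ge\nabla c_i(s)^Td$ for $i\in I$, with equality if $\lambda_i>0$. So $d\in\mathcal D(s)$.

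For any $d\in\mathcal D(s)$ and small $\varepsilon$, Taylor's formula gives $c_+=\varepsilon\lambda+O(\varepsilon^2)$ and $\lambda^Tc_-=0$ at $s+\varepsilon d$. The limit follows from (5). $\square$

**Definition 2** The *second-order condition* holds at $x$ if multipliers exist and, for every $s\in\operatorname{ri}R$,

$$e\notin L,\quad\nabla f(s)^Te=0,\quad\nabla c_i(s)^Te\le0\ (i\in I)\quad\Longrightarrow\quad e^TH(s)e>0.$$

Extend $\psi$ by $+\infty$ outside $\operatorname{ri}R$, and let $\bar\psi$ be its lower semicontinuous hull. The next theorem gives the exact residual needed to approach each optimal response.

**Theorem 2** *Fix $x\in X$ at which the second-order condition holds. Then $\bar\psi$ is convex. Let $\rho>v$, $\tau_k\to0$ and $\bar y\in R$. Every sequence $y^k\to\bar y$ satisfies*

$$\liminf_{k\to\infty}\frac{\|\nabla\Theta_{\tau_k,\rho}(y^k)\|}{\tau_k^4}\ \ge\ \frac{\operatorname{dist}(0,\partial\bar\psi(\bar y))}{16(\rho-v)^2},\tag{7}$$

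*and for some sequence $y^k\to\bar y$ the quotient converges to the right-hand side. In particular, if $\bar y$ is a limit of stationary points, then it minimizes $\bar\psi$.*

**Proof** We first show that $E_{\varepsilon_k}$ epi-converges to $\bar\psi$ whenever $\varepsilon_k\to0$. Every sequence of functions has an epi-convergent subsequence, and an epi-limit of convex functions is lower semicontinuous and convex [17, Theorems 7.6 and 7.17]. So it suffices to identify any such limit $E\ge0$.

If $y^k\to y$ and $E_{\varepsilon_k}(y^k)$ is bounded, then (5) gives

$$\ell(y^k)=O(\varepsilon_k^2),\qquad c(y^k)_+=\varepsilon_k\lambda+O(\varepsilon_k^{3/2}).\tag{8}$$

In particular, $c_i(y^k)>0$ for large $k$ whenever $\lambda_i>0$. Hence $y$ is feasible and $\lambda^Tc(y)=\ell(y)=0$, so $y\in R$. Thus $E=+\infty$ outside $R$.

Let $s\in\operatorname{ri}R$. Lemma 4 gives $E(s)\le\psi(s)<\infty$. For the reverse inequality, take $y^k\to s$ with $E_{\varepsilon_k}(y^k)\to E(s)$. Write $y^k=s^k+\varepsilon_kd^k$, with $s^k$ in the affine hull of $R$ and $d^k\in L^\perp$. Then $s^k\to s$, so $s^k\in R$ eventually. With $h_k=\varepsilon_k\|d^k\|$, Taylor's formula at $s^k$ and the continuity of the derivatives give

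$$\ell(y^k)=\tfrac12\varepsilon_k^2(d^k)^TH(s)d^k+o(h_k^2),\qquad c_i(y^k)=\varepsilon_k\nabla c_i(s)^Td^k+o(h_k)\quad(i\in I).\tag{9}$$

Suppose that $\|d^k\|\to\infty$ and $d^k/\|d^k\|\to e$ along a subsequence. Divide the relations (9) by $h_k^2$ and $h_k$, respectively, and use (8). We obtain $e^TH(s)e=0$ and $\nabla c_i(s)^Te\le0$ for $i\in I$, with equality if $\lambda_i>0$. Hence $\nabla f(s)^Te=0$. Since $e$ is a unit vector of $L^\perp$, this contradicts Definition 2.

So $\{d^k\}$ is bounded. By (8) and (9), any limit point $d$ belongs to $\mathcal D(s)$, and (5) gives $E(s)\ge\frac12d^TH(s)d\ge\psi(s)$. Thus $E=\psi$ on $\operatorname{ri}R$, which is the relative interior of the domain of $E$. A closed proper convex function is recovered from its values on that set by limits along segments [15, Theorem 7.5]. Therefore $E=\bar\psi$.

By Attouch's theorem [17, Theorem 12.35], this epi-convergence implies that

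$$\varepsilon_k\to0,\quad y^k\to y,\quad\nabla E_{\varepsilon_k}(y^k)\to u\quad\Longrightarrow\quad u\in\partial\bar\psi(y).\tag{10}$$

We now prove (7). We may pass to a subsequence along which the quotient has a finite limit. Lemma 1 applies with $M=(\rho-v)/2$, so $w_k\to1$. For $\varepsilon_k=w_k^2/(2\sigma_k)$, relations (1), (2) and (5) give

$$\frac{\varepsilon_k}{\tau_k^2}\to\frac1{4(\rho-v)},\qquad\nabla\Theta_{\tau_k,\rho}(y^k)=w_k^2\varepsilon_k^2\nabla E_{\varepsilon_k}(y^k).\tag{11}$$

The gradients $\nabla E_{\varepsilon_k}(y^k)$ are therefore bounded, and (10) yields (7).

It remains to show that the bound is attained. If $\partial\bar\psi(\bar y)=\emptyset$, any sequence will do. Otherwise, let $u$ be the element of least norm of $\partial\bar\psi(\bar y)$. For large $k$, apply Lemma 3 with

$$M=(\rho-v)/2,\qquad a=\bar y+u,\qquad\gamma_k=\tau_k^4/(16(\rho-v)^2).$$

The resulting points $y^k$ are bounded because $w_k>0$, so their residuals are $O(\tau_k^4)$. Lemma 1 gives $w_k\to1$ and $f(y^k)\to v$. Hence (11) holds and $\gamma_k/\varepsilon_k^2\to1$.

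Since $\nabla E_{\varepsilon_k}(y^k)=(\gamma_k/\varepsilon_k^2)(a-y^k)$, every limit point $y$ satisfies $a-y\in\partial\bar\psi(y)$ by (10). By monotonicity, the only solution of this inclusion is $\bar y$. Thus $y^k\to\bar y$ and $\nabla\Theta_{\tau_k,\rho}(y^k)/\gamma_k\to u$, as required. $\square$

For faithfully convex data, $\psi$ is constant by translation invariance, in agreement with Theorem 1.

### 3.4 Inexact solution of the equation

Theorem 2 suggests that a residual much larger than $\tau^4$ returns the choice to the leader. This is true even without the second-order condition.

**Theorem 3** *Let $\tau_k\to0$ and $\eta_k\ge0$. The following statements are equivalent.*

*(a) $\mathcal G(\tau_k,\rho,\eta_k)\to\mathcal G$ for every problem satisfying* (A1)–(A3) *whose lower level has KKT multipliers at each $x\in X$, and for every $\rho>\max_{\mathcal S}f$.*

*(b) $\eta_k/\tau_k^4\to\infty$ and $\eta_k/\tau_k^2\to0$.*

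**Proof** Assume (b). The outer property follows from Lemma 1. For the inner one, fix $x\in X$, $s\in\operatorname{ri}R$ and $d\in\mathcal D(s)$. Lemma 3, with $a=s$, $\gamma=\eta_k$ and $M=\rho-v$, provides $y^k$ and $\varepsilon_k=O(\tau_k^2)$. Comparing $y^k$ with $s+\varepsilon_kd$ and using $E_{\varepsilon_k}\ge0$, we get

$$\|y^k-s\|^2\le\frac{2\varepsilon_k^2}{\eta_k}E_{\varepsilon_k}(s+\varepsilon_kd)+\varepsilon_k^2\|d\|^2.$$

By Lemma 4 and (b), the right-hand side tends to zero. The residual at $y^k$ is at most $\eta_k\|y^k-s\|$, so $(x,y^k)\in\mathcal G(\tau_k,\rho,\eta_k)$ for large $k$. This proves (a).

If (b) fails, there is $\kappa>0$ such that $\eta_k\ge\kappa\tau_k^2$ for infinitely many $k$, or $\eta_k\le\kappa\tau_k^4$ for infinitely many $k$. Sections 4.1 and 4.2 refute (a) in these two cases. $\square$

The choice $\eta=\tau^3$ thus works whenever, at each $x\in X$, the response is unique, or the data are faithfully convex, or multipliers exist. If none of these holds, convergence can still be obtained by weighting the residual.

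**Proposition 2** *Let $\rho>\max_{\mathcal S}f$, $\tau_k\to0$, $0<\eta_k\to0$ and $\Delta(\tau_k)/\eta_k\to0$. Then the sets $\{(x,y):x\in X,\ \|\nabla_y\Theta_{\tau_k,\rho}\|\le\eta_kw^2\}$ converge to $\mathcal G$.*

**Proof** The outer property is case ii) of Lemma 1. For $(x,s)\in\mathcal G$, apply Lemma 3 with $a=s$, $\gamma=\eta_k$ and $M=\rho-v$. Comparison with $s$ gives $\frac{\eta_k}2\|y^k-s\|^2\le v-f(y^k)\le\Delta(\tau_k)$. Thus $y^k\to s$, and the residual $\eta_kw_k^2\|y^k-s\|$ is eventually admissible. $\square$

If $C$, $f$ and $c$ are semialgebraic, then so is $\Delta$. In that case $\Delta(\tau)=O(\tau^\nu)$ for some $\nu>0$, and $\eta=1/|\log\tau|$ is admissible. In general, however, Proposition 2 requires knowledge of the decay of $\Delta$. Section 4.3 shows that some prior knowledge of the problem is indispensable.

## 4 Counterexamples

### 4.1 A residual that is too large

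Suppose that $\eta_k\ge\kappa\tau_k^2$ for infinitely many $k$. Let $N=2/\kappa$ and $X=[0,1]$, and let the follower solve

$$\min_y\ y\quad\text{s.t.}\quad xy\le0,\quad-1\le y\le N.$$

Then $\mathcal R(x)=\{-1\}$ for all $x\in X$, and (A1)–(A3) hold. Multipliers exist because the problem is linear in $y$. At $(x,y)=(\tau_k/N,N)$ we have $P=\tau_k^2$ and $w=0$, so

$$\nabla_y\Theta_{\tau_k,\rho}=2x^2y=\kappa\tau_k^2.$$

Infinitely many of these points belong to $\mathcal G(\tau_k,\rho,\eta_k)$, and they converge to $(0,N)\notin\mathcal G$. This is consistent with [8, Lemma 3], which allows residuals of order $o(\tau)$ but concludes only the Fritz John conditions.

### 4.2 A pessimistic follower

The remaining examples do not depend on $x$, so we take $X=\{0\}$. We need three $C^\infty$ functions.

- Let $\chi:\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$ and satisfy $\chi''(t)=e^{-1/t}$ for $t>0$. Since $\chi''$ is nondecreasing and at most $1$, we have $\chi'(t)^2\le t^2\chi''(t)$.
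- For $u\in\mathbb R^2$, let $\omega(u)=\chi(\|u\|^2-1)$. This function is convex and vanishes exactly on the unit disc. For $\|u\|\ge2$, the eigenvalues of its Hessian are at least $2\chi'(3)>0$.
- Let $\phi:\mathbb R^2\to[0,1]$ equal $1$ for $\|u\|\le2$ and $0$ for $\|u\|\ge3$.

For $N\ge2$, take $F(y)=y_1$ and let the follower minimize

$$f(y)=-y_2+N\phi(y)\frac{y_2^2}{4+y_1}+K\omega(y)\quad\text{s.t.}\quad-\tfrac12\le y_1\le\tfrac12,\quad-\tfrac1N\le y_2\le0.$$

The middle term is understood to be zero for $\|y\|\ge3$. It is convex for $\|y\|\le2$, and its Hessian is bounded. So $f$ is convex on $\mathbb R^2$ if $K$ is large.

On the feasible box we have $0\le f<1$, and the active constraint gradients are linearly independent. Moreover, $v=0$ and $R=[-\frac12,\frac12]\times\{0\}$. The optimistic response is $(-\frac12,0)$ and the pessimistic one is $(\frac12,0)$.

The set $I$ consists of the constraint $y_2\le0$, with multiplier $1$. The second-order condition holds because $\nabla f(s)^Te=0$ implies $e\in L$. Formula (6) gives

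$$\bar\psi(s)=\frac N{4+s_1}\qquad(s\in R),$$

whose only minimizer is $(\frac12,0)$. By Lemmas 1 and 2, the limit points of Algorithm 1 lie in $R$, and the final value of $\rho_k$ exceeds $v$. Theorem 2 then shows that *Algorithm 1 converges to the pessimistic response, for all initial parameters.*

Suppose now that $\eta_k\le\kappa\tau_k^4$ for infinitely many $k$. Take $\rho=1$ and $N=2+336\kappa$. At every $s\in R$ other than $(\frac12,0)$,

$$\operatorname{dist}(0,\partial\bar\psi(s))=N/(4+s_1)^2>N/21>16\kappa.$$

By (7), no such $s$ is the limit of a sequence of points of $\mathcal G(\tau_k,1,\eta_k)$. This completes the proof of Theorem 3.

### 4.3 A family that no local algorithm solves

Consider the problems

$$\min_{y\in\mathbb R^3}\ y_1\quad\text{s.t.}\quad y\in\arg\min\{-y_2:c(y)\le0\},\tag{12}$$

where $c:\mathbb R^3\to[0,\infty)$ is convex and $C^\infty$, with a nonempty compact zero set. They satisfy (A1)–(A3).

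We use the local oracle model of [14]. At step $k$, a *local algorithm* chooses a point, receives the germ of $c$ at that point, and outputs an estimate $F_k$ of the optimal value. The germ determines all derivatives, but two functions that agree near the point give the same answer. Choices and outputs may depend arbitrarily on the answers received and on a random seed. In the randomized case, we assume that they are jointly measurable in the seed and the parameters of the instance. A method whose iterates $y^k$ approach the solution set of (12) gives convergent estimates $F_k=y_1^k$.

**Theorem 4** *There is a family $\mathcal C$ of such functions $c$ with the following property. Suppose that the estimates of a local algorithm converge in probability to the optimal value of* (12) *for every $c\in\mathcal C$ with a unique lower-level solution. Then there is $c\in\mathcal C$, with optimal value $-1$, on which a subsequence of the estimates converges almost surely to the pessimistic value $+1$. In particular, no local algorithm converges in probability to the optimal value on all of $\mathcal C$.*

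**Proof** The feasible set will be a disc, cut by half-planes, inside a plane that the algorithm never queries.

*Construction.* Write $y=(u,z)\in\mathbb R^2\times\mathbb R$. Let $\beta:\mathbb R\to[0,1]$ be the square of a $C^\infty$ function, with $\beta=1$ on $[-\frac12,\frac12]$ and $\beta=0$ outside $(-1,1)$. Then $(\beta')^2$ is at most a constant multiple of $\beta$. For $j\ge1$ and centers $z_j$ to be chosen, put

$$\beta_j(z)=\beta(2^j(z-z_j)),\qquad g_j(u)=\phi(u)\,\chi\big(u_2-(1+u_1)/j\big).$$

We claim that there is a constant $K_j\ge0$, independent of $z_j$, such that

$$\nabla^2(\beta_jg_j)\succeq-K_j\operatorname{diag}(\nabla^2\omega,1).\tag{13}$$

For $\|u\|\ge2$, this holds because the left-hand side is bounded and $\nabla^2\omega$ is uniformly positive definite. For $\|u\|<2$, the second derivative of $\beta_jg_j$ in a direction $(e,\zeta)$ is

$$\beta_j\chi''\mu^2+2\beta_j'\chi'\mu\zeta+\beta_j''\chi\zeta^2,\qquad\mu=e_2-e_1/j.$$

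The argument of $\chi$ lies in $[-5,5]$, so $(\beta_j'\chi')^2\le K_j'\beta_j\chi''$ for some constant $K_j'$. Hence the middle term is at least $-\beta_j\chi''\mu^2-K_j'\zeta^2$. Since $\beta_j''\chi$ is bounded, (13) follows.

Let $\|\cdot\|_{C^r}$ be the largest supremum norm of the derivatives of order at most $r$. For $\beta_j$ and $\beta_jg_j$, these norms do not depend on $z_j$. Choose $\alpha_j>0$ such that

$$\alpha_{j+1}\le\alpha_j/3,\qquad\alpha_j\big(1+K_j+\|\beta_j\|_{C^{j+1}}+\|\beta_jg_j\|_{C^{j+1}}\big)\le2^{-j}/10.\tag{14}$$

For $\xi\in\{0,1\}^{\mathbb N}$, set $z_j=\sum_{i<j}\xi_i\alpha_i$ and $z_\xi=\sum_i\xi_i\alpha_i$. The map $\xi\mapsto z_\xi$ is injective. Also $|z_\xi-z_j|\le2^{-j-1}$, so $\beta_j(z_\xi)=1$ for all $j$. For $J\subset\mathbb N$, define

$$p(z)=z-\sum_j\xi_j\alpha_j\beta_j(z),\qquad c_{\xi,J}(u,z)=p(z)^2+\omega(u)+\sum_{j\in J}\alpha_j\beta_j(z)g_j(u).$$

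Let $\mathcal C$ be the family of all $c_{\xi,J}$. These functions are nonnegative, and they are $C^\infty$ by (14).

We have $p(z_\xi)=0$, $p'\ge0.9$ and $|p''|\le0.1$. Moreover, $p''=0$ outside $[-1,1]$, and $|p|\le1.1$ on that interval. Hence $(p^2)''=2(p')^2+2pp''\ge1$. Together with (13) and $\sum_j\alpha_jK_j\le1$, this shows that $c_{\xi,J}$ is convex.

*Solutions.* The follower's feasible set is

$$\{(u,z_\xi):\|u\|\le1,\ u_2\le(1+u_1)/j\text{ for all }j\in J\}.$$

If $J$ is finite with largest element $j$, the unique response is

$$\big(t_j,\ 2j/(j^2+1),\ z_\xi\big),\qquad t_j=(j^2-1)/(j^2+1),$$

and the optimal value of (12) is $t_j$. If $J$ is infinite, the feasible set is a half-disc and the set of responses is $[-1,1]\times\{0\}\times\{z_\xi\}$. The optimistic value is then $-1$ and the pessimistic value is $+1$.

*Hiding the plane.* The supports of the bumps shrink to $z_\xi$:

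$$|z-z_\xi|>2^{1-j}\quad\Longrightarrow\quad\text{all }\beta_i\text{ with }i\ge j\text{ vanish on a common neighborhood of }z.\tag{15}$$

Hence, at any point outside the plane $z=z_\xi$, the germ of $c_{\xi,J}$ is the germ of some $c_{\xi',J'}$ with $\xi'$ finitely supported and $J'$ finite. There are only countably many such functions.

Fix the seed. By induction on the step, only countably many points can be queried after receiving answers of this kind alone. If the run on some $c_{\xi,J}$ ever queries the plane $z=z_\xi$, its first such query is one of these points. By injectivity, this happens for only countably many $\xi$.

Give $\xi$ the fair coin-tossing distribution, under which countable sets are null. There are countably many finite sets $J$, so Fubini's theorem provides a $\xi$ with the following property: for every finite $J$, the run on $c_{\xi,J}$ almost surely never queries the plane $z=z_\xi$. Fix this $\xi$.

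*Diagonalization.* Set $j_1=1$ and $k_0=0$. Given $J_i=\{j_1<\dots<j_i\}$, consider the run on $c_{\xi,J_i}$. By hypothesis, there is $k_i>k_{i-1}$ such that $|F_{k_i}-t_{j_i}|<1/i$ with probability at least $1-2^{-i}$. The first $k_i$ queries almost surely avoid the plane. So there is $j_{i+1}>j_i$ such that, with probability at least $1-2^{-i}$, they all satisfy $|z-z_\xi|>2^{1-j_{i+1}}$.

Let $J=\{j_1,j_2,\dots\}$. On the last event, (15) shows that the runs on $c_{\xi,J}$ and $c_{\xi,J_i}$ coincide through step $k_i$. Thus the run on $c_{\xi,J}$ satisfies $|F_{k_i}-t_{j_i}|<1/i$ with probability at least $1-2^{1-i}$. By the Borel–Cantelli lemma, $F_{k_i}\to1$ almost surely. Since $J$ is infinite, the optimal value is $-1$. $\square$

## 5 Final remarks

Under (A1)–(A3), the primal reformulation of [8] recovers the optimistic problem in three situations. If the response is unique or the data are faithfully convex, the original equation suffices. If lower-level multipliers exist, a residual with $\tau^4\ll\eta\ll\tau^2$ suffices, and both exponents are sharp. When all three properties are dropped, no local algorithm is convergent on the whole class.

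Two limitations should be noted. Our statements about minimizers require the subproblems to be solved globally, or locally with a common radius, as in [8]. They say nothing about arbitrary sequences of local minimizers. Also, Theorem 2 describes the selection at a fixed $x$. By varying $x$ with $\tau$, the leader may reach further responses, and we have not determined the full limit of $\mathcal G(\tau,\rho,0)$ for general smooth data.
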